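\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}

\title{Coresets for Sine Wave Fitting: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{sine fitting} problem, a set $P\subseteq[N]:=\{1,\dots,N\}$ assigns to each frequency $c\in[N]$ the cost $\sum_{p\in P}\sin^2(\frac{2\pi}{N}pc)$. Maalouf, Tukan, Price, Kane and Feldman showed that a weighted subset of $P$ of size polylogarithmic in $N$ preserves all of these costs within a factor of $1\pm\eps$. The difficult step is their $O(\log^4N)$ bound on the total sensitivity. We prove the bound $\log_2N$, whose order is optimal, by one application of the AM--GM inequality and one integration. Their theorem then follows from the Chernoff bound, with the coreset size reduced to $O(\eps^{-2}\log N\log(N/\delta))$ for failure probability $\delta$.
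\end{abstract}

\section{INTRODUCTION AND MOTIVATION}

\textbf{Sine fitting} asks for a sine wave whose roots lie close to the input. Given a set $P\subseteq[N]$ of $n$ integers, a set $C\subseteq[N]$ of allowed frequencies and a regularizer $\lambda\ge0$, the task is to compute
\begin{equation}\label{eq:problem}
\min_{c\in C}\ \sum_{p\in P}\sin^2\Big(\frac{2\pi}{N}pc\Big)+\lambda(c).
\end{equation}
\citet{MTPKF} study this problem with two uses in mind. In anomaly detection, a reading that fits the wave badly is flagged. In data discretization, the roots of the wave form a grid to which the readings are rounded. In both cases one would like to store only a few of the readings.

\subsection{Coresets}\label{sec:coresets}

A \emph{coreset} is a weighted subset of $P$ whose cost is within a factor of $1\pm\eps$ of the cost of $P$, for all frequencies (or \emph{queries}) at once. The main theorem of \citet{MTPKF} produces, with probability at least $1-\delta$, a coreset of size
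\begin{equation}\label{eq:old}
O\Big(\frac{\log^4N}{\eps^2}\Big(\log(nN)\log\log N+\log\frac1\delta\Big)\Big).
\end{equation}

\textbf{Sensitivity sampling.} Their algorithm samples each point in proportion to its \emph{sensitivity}, the largest share of the cost that it pays at any query \citep{LS}. The work lies in bounding the sum of the sensitivities. They restrict the queries by a rescaling argument, turn the sensitivities into degrees in a directed graph, extract a large independent set, and bound its size by a pigeonhole argument on subset sums. They finish with a VC dimension bound and the framework of \citet{BFL}.

\textbf{Cayley graph sparsifiers.} Up to a factor of $4$, the sums in~\eqref{eq:problem} are the Laplacian eigenvalues of the Cayley multigraph of $\Z_N$ with generators $\pm2p$, $p\in P$. Hence the work on Cayley sparsifiers that followed \citet{KPS} gives two further routes to small coresets.

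First, \citet{HLMPZ} and \citet{BKLM} obtain $O(\eps^{-2}\log^4N)$ generators in any group of order $N$. The latter paper finds short relations among generators by the pigeonhole principle and converts them into Laplacian inequalities. A random subset argument then counts the generators whose sensitivity exceeds a threshold, and integrating over thresholds gives total sensitivity $O(\log^2N\log n)$.

Second, \citet{BKMT} obtain $O(\eps^{-2}\log N)$ generators in abelian groups, which is optimal in $N$ and smaller than our bound. They prove a short volume estimate, pass it through two theorems of \citet{RR} on convex bodies (one on symmetrization and one on partial coloring), and iterate.

\subsection{Our Contribution}

\begin{enumerate}
\item[(i)] We show that the total sensitivity is at most $\log_2N$ (Theorem~\ref{thm:sens}). The proof is a direct computation. It needs no subset sums, independent sets, thresholds or convex geometry.
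\item[(ii)] We deduce the main theorem of \citet{MTPKF}, for the same sampling algorithm and with a smaller sample (Theorem~\ref{thm:main}). The only result that we quote is the Chernoff bound.
\end{enumerate}

Sensitivities are awkward to add because each is attained at its own query. We therefore bound all of them by averages under the same distributions on queries, proportional to $e^{-t\cdot\mathrm{cost}}$ for $t\ge0$. The closest precedent that we know is due to \citet{JLLS}, who sparsify a sum of norms by sampling each term according to its average under such a distribution. In their setting homogeneity makes one value of $t$ sufficient. Here we integrate over $t$.

\section{PRELIMINARIES}

\textbf{Notations.} We identify $[N]$ with $\Z_N$, so queries are added modulo $N$. Sums over $x$ range over $\Z_N$. For $p\in P$ and $x\in\Z_N$, put
\[
f_p(x)=\sin^2\Big(\frac{2\pi}{N}px\Big),\qquad F(x)=\sum_{p\in P}f_p(x).
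\]

\begin{definition}[Sensitivity]
The \emph{sensitivity} of $p\in P$ is $s(p)=\max_{c\in[N]}f_p(c)/F(c)$, where $0/0$ is read as $0$. The \emph{total sensitivity} is $T=\sum_{p\in P}s(p)$.
\end{definition}

We use the Chernoff bound in the following form \citep[Theorem~1.1]{DP}.

\begin{theorem}\label{thm:chernoff}
Let $X$ be a sum of finitely many independent random variables with values in $[0,1]$, let $\mu=\mathbb{E}X$, and let $\eps\in(0,1)$. Then $\Pr[\,|X-\mu|>\eps\mu\,]\le2e^{-\eps^2\mu/3}$.
\end{theorem}

\section{CORESET FOR SINE FITTING}

\begin{theorem}[Main result]\label{thm:main}
Let $N>1$ be an integer, $P\subseteq[N]$, and $\eps,\delta\in(0,1)$. Sensitivity sampling computes a set $S\subseteq P$ and weights $v:S\to[0,\infty)$ with the following properties.
\begin{enumerate}
\item $|S|\le\big\lceil 3\eps^{-2}\log_2(N)\ln(2N/\delta)\big\rceil$.
\item With probability at least $1-\delta$, all $c\in[N]$ satisfy
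\begin{equation}\label{eq:coreset}
\Big|\sum_{p\in S}v(p)f_p(c)-F(c)\Big|\le\eps F(c).
\end{equation}
\end{enumerate}
\end{theorem}

This size is within the bound~\eqref{eq:old}. Dividing~\eqref{eq:coreset} by $F(c)$ gives the ratio form used by \citet{MTPKF}, whenever that ratio is defined. We bound $T$ in Section~\ref{sec:sens} and analyze the sample in Section~\ref{sec:sample}.

\subsection{Bound On The Total Sensitivity}\label{sec:sens}

\begin{theorem}\label{thm:sens}
Every $P\subseteq[N]$ has total sensitivity $T\le\log_2N$.
\end{theorem}

For $t\ge0$ and $p\in P$, define
\[
Z(t)=\sum_xe^{-tF(x)},\qquad A_p(t)=\sum_xf_p(x)e^{-tF(x)}.
\]
Thus $A_p(t)/Z(t)$ is an average of $f_p$ that favors cheap queries. The next lemma shows that a single cheap query at which $f_p$ is large already forces this average to be large.

\begin{lemma}\label{lem:shift}
For all $p\in P$, $c\in\Z_N$ and $t\ge0$,
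\[
\frac{A_p(t)}{Z(t)}\ge\frac{f_p(c)}{1+e^{tF(c)}}.
\]
\end{lemma}

\begin{proof}
The formula $\sin(a\pm b)=\sin a\cos b\pm\cos a\sin b$ gives
\begin{align*}
\sin(a+b)\sin(a-b)&=\sin^2a-\sin^2b,\\
\sin^2(a+b)+\sin^2(a-b)&\le2\sin^2a+2\sin^2b.
\end{align*}
Put $w(x)=e^{-tF(x)}$, and take $a=2\pi px/N$ and $b=2\pi pc/N$. The first line, and the second line summed over $P$, give respectively
\begin{equation}\label{eq:two}
\sqrt{f_p(x+c)f_p(x-c)}\ge f_p(c)-f_p(x),\qquad
\sqrt{w(x+c)w(x-c)}\ge w(x)w(c).
\end{equation}
A sum over $\Z_N$ is unchanged when its variable is shifted by $\pm c$. Hence, by the AM--GM inequality and~\eqref{eq:two},
\begin{align*}
A_p(t)&=\sum_x\frac{f_p(x+c)w(x+c)+f_p(x-c)w(x-c)}{2}\\
&\ge\sum_x\big(f_p(c)-f_p(x)\big)w(x)w(c)
=e^{-tF(c)}\big(f_p(c)Z(t)-A_p(t)\big).
\end{align*}
Rearranging proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sens}]
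For $r>0$ we have $\int_0^\infty\frac{dt}{1+e^{tr}}=\frac{\ln2}{r}$. Integrating Lemma~\ref{lem:shift} at a query $c$ that attains $s(p)$ therefore gives
\[
s(p)\ln2\le\int_0^\infty\frac{A_p(t)}{Z(t)}\,dt,
\]
which also holds trivially if $s(p)=0$. Now sum over $p$. Since $\sum_pA_p(t)=-Z'(t)$,
\[
T\ln2\le\int_0^\infty\frac{-Z'(t)}{Z(t)}\,dt=\ln Z(0)-\lim_{t\to\infty}\ln Z(t)\le\ln N,
\]
where the last step uses $Z(0)=N$ and $Z(t)\ge e^{-tF(0)}=1$.
\end{proof}

\subsection{Bound On The Sample Size}\label{sec:sample}

What remains is the standard analysis of sensitivity sampling. There are only $N$ queries, so a union bound suffices.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A point with $s(p)=0$ has $f_p\equiv0$, so we discard it. If no point remains, return $S=\emptyset$. Otherwise draw $m=\lceil3\eps^{-2}T\ln(2N/\delta)\rceil$ independent points $p_1,\dots,p_m$, each equal to $p$ with probability $s(p)/T$. Let $S$ be the set of points drawn, and let each draw of $p$ contribute $T/(m\,s(p))$ to $v(p)$. Since $|S|\le m$, the first property follows from Theorem~\ref{thm:sens}.

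If $F(c)=0$, both sides of~\eqref{eq:coreset} vanish. If $F(c)>0$, the independent variables $X_i=f_{p_i}(c)/(s(p_i)F(c))$ lie in $[0,1]$ and have mean $1/T$, and
\[
\sum_{p\in S}v(p)f_p(c)=F(c)\cdot\frac Tm\sum_{i=1}^mX_i.
\]
By Theorem~\ref{thm:chernoff} with $\mu=m/T$, inequality~\eqref{eq:coreset} fails at $c$ with probability at most $2e^{-\eps^2m/(3T)}\le\delta/N$. A union bound over $c\in[N]$ gives the second property.
\end{proof}

\section{REMARKS AND EXTENSIONS}

\textbf{Implementation.} The parameter $t$ occurs only in the analysis. As in \citet{MTPKF}, one tabulates $F$ and then $s$ using $O(nN)$ arithmetic operations and sine evaluations, and draws the sample.

\textbf{Tightness.} The order of Theorem~\ref{thm:sens} cannot be improved. Let $N=2^k$ with $k\ge3$, and let $P=\{2^0,2^1,\dots,2^{k-2}\}$. Given $2^j\in P$, take $c=2^{k-2-j}$. Then $f_{2^i}(c)=\sin^2(2^{i-j}\pi/2)$ equals $1$ for $i=j$, vanishes for $i>j$, and is at most $4^{i-j}\pi^2/4$ for $i<j$. Thus $F(c)\le1+\pi^2/12<2$. Every sensitivity therefore exceeds $1/2$, and $T>(\log_2N-1)/2$.

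\textbf{Weighted and high dimensional data.} Let $P\subseteq\Z_N^d$ carry weights $u(p)\ge0$, and put $f_p(x)=u(p)\sin^2(2\pi\langle p,x\rangle/N)$ for $x\in\Z_N^d$. Both inequalities in~\eqref{eq:two} still hold, and sums over $\Z_N^d$ are invariant under shifts. So Theorems~\ref{thm:main} and~\ref{thm:sens} hold for queries in $\Z_N^d$, with the same proofs and with $N^d$ in place of $N$ in the bounds. The bounds do not depend on the weights. In particular, repeated readings are allowed.

\section{CONCLUSION, NOVELTY, AND FUTURE WORK}

\textbf{Conclusion.} The coreset theorem for sine fitting follows from the addition formula for the sine, the AM--GM inequality and the Chernoff bound. The same argument gives the correct worst-case order of the total sensitivity.

\textbf{Novelty.} To our knowledge, Lemma~\ref{lem:shift} and its use to prove $T\le\log_2N$ are new. The devices behind them are not. Averaging under $e^{-\mathrm{cost}}$ for sparsification appears in \citet{JLLS}. Pairing the shifts $\pm c$ and applying AM--GM is the classical way to bound from below the Gaussian mass of a shifted symmetric set or lattice; see \citet{RS} for stronger inequalities of this kind. Translation symmetry and a pairing of opposite characters also drive the volume estimate of \citet{BKMT}. Integrating $-Z'/Z$ is known in statistical physics as thermodynamic integration.

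\textbf{Future work.} We leave two questions open: (i) whether an equally elementary argument reaches the size $O(\eps^{-2}\log N)$ of \citet{BKMT}, and (ii) whether Lemma~\ref{lem:shift} has an analogue for Cayley graphs of non-abelian groups.

\end{document}
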